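\documentclass{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}

\title{All-order asymptotic evaluation of the information processing capacity\\ in bounded reservoirs with exponentially fading memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information processing capacity (IPC) of a reservoir is defined for infinitely long data but measured on data of finite length $T$.
Its mean and variance have been known up to the $1/T$ term.
We expand all moments of the training and the test IPC to all orders in $1/T$.
We assume a fixed reservoir size, bounded states and targets with nondegenerate second moments, and a memory of an i.i.d.\ driving sequence that fades exponentially in mean square.
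The test IPC is either clipped from below or subject to a small-ball condition, since its mean can otherwise be $-\infty$.
The remainder after $K$ terms is at most $A^{K+1}K!/T^K$, and the factorial is optimal.
Under the same assumptions, we estimate the limiting IPC from one run with exponentially small bias and no increase in the leading variance.
We also answer the question of whether a variance of order $o(1/T)$ implies zero IPC.
It does not for linear reservoirs, but it does for contracting tanh networks with i.i.d.\ uniform input on polynomial and NARMA10 tasks.
\end{abstract}

\section{Introduction}
Learning from time series requires a model that remembers its past input.
In reservoir computing (RC), this memory is supplied by a fixed dynamical system, such as an echo state network (ESN)~\cite{jaeger}, and only a linear readout is trained.
The fraction of a target signal that the best readout reproduces is the information processing capacity (IPC)~\cite{dambre,kubota}.
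The quantity of interest is the true IPC $C_0$, which refers to infinitely long data, whereas an experiment gives a biased value $C_T$ for data of length $T$.

Saito~\cite{saito} derived the means and the variances of the training and the test IPC up to $o(1/T)$, and estimated $C_0$ by fitting these formulas to repeated trials.
That work also observed that the $1/T$ term of the variance vanishes when $C_0=0$.
It used this as a criterion for zero IPC and left the converse open.
For independent samples and a known target norm, Ramachandran and Massar~\cite{rm} gave the $1/T$ bias with remainder $O(T^{-3/2})$ and removed it by Richardson extrapolation.
The leading bias is also treated in Ref.~\cite{kotoku}, and a bias correction for a kernel version of the total IPC is given in Ref.~\cite{benavoli}.
To our knowledge, no expansion of the IPC beyond the first order has been given.
General expansions for weakly dependent sums~\cite{gh,fl} concern each fixed order, while exponential accuracy requires control of orders proportional to $T$.

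In this paper, we obtain three results for bounded, nondegenerate RC systems of fixed size whose memory fades exponentially in mean square.
First, all moments of the training IPC and of the clipped test IPC have complete expansions in $1/T$, with remainder at most $A^{K+1}K!/T^K$ simultaneously for all $K$ and $T$ (Theorem~\ref{thm:main}).
Truncation at $K\propto T$ thus reduces the error from $o(1/T)$ to $O(e^{-cT})$.
Under a small-ball condition, the clipping can be dropped for large $T$.
Secondly, $C_0$ can be estimated from a single run with bias $O(e^{-cT})$ and the same leading variance as $C_T$ (Theorem~\ref{thm:est}).
Both the factorial and the exponential order are optimal.
Thirdly, the converse left open in Ref.~\cite{saito} fails at every value $C_0\in(0,1)$ (Theorem~\ref{thm:linear}), but holds for contracting tanh ESNs with i.i.d.\ uniform input on polynomial and NARMA10 tasks (Theorems~\ref{thm:poly} and~\ref{thm:narma}).
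Our assumptions are stronger than the central limit theorems assumed in Ref.~\cite{saito}.
We show by examples that those alone give neither a $1/T^2$ term nor a finite mean of the test IPC.

Section 2 fixes the notation and the assumptions.
Section 3 derives the expansion and the estimator.
Section 4 treats examples, which establish the optimality and decide the variance criterion.
Section 5 concludes, and the Appendix proves the lemma on which the expansion rests.

\section{Review of RC and the IPC}
An RC system has a state $x_t=f(x_{t-1},u_t)\in\R^d$, which may include a constant component.
Its output $w^\top x_t$ should approximate a target $\hat y_t\in\R^{d_2}$.
Let $w_T$ be the least-squares readout of minimal norm for $t=1,\dots,T$.
The training and the test IPC are
\begin{equation}
 C_T=1-\frac{\sum_{t=1}^T\|\hat y_t-w_T^\top x_t\|^2}{\sum_{t=1}^T\|\hat y_t\|^2},\qquad
 C'_{T,T'}=1-\frac{\sum_{t=T+1}^{T+T'}\|\hat y_t-w_T^\top x_t\|^2}{\sum_{t=T+1}^{T+T'}\|\hat y_t\|^2}.
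\end{equation}
An IPC whose denominator vanishes is set to $0$.
We fix the ratio $\nu=T'/T>0$.
Whereas $0\le C_T\le1$, the test IPC has no lower bound, and we call $\max(C'_{T,T'},-1)$ the clipped test IPC.

Both IPCs are functions of time averages.
Put
\begin{equation}
 Z_t=(x_tx_t^\top,\ x_t\hat y_t^\top,\ \|\hat y_t\|^2),\qquad m=\E[Z_t]=(J,\ \E[x_t\hat y_t^\top],\ \mu_0).
\end{equation}
We regard a triple $z=(z^{xx},z^{xy},z^{yy})$ as a vector in $\R^D$ or $\mathbb C^D$ with the maximum norm $|z|$.
The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_2$ the $L^2$ norm of a random variable.
Let $\bar Z$ and $\bar Z'$ be the averages of $Z_t$ over the training and the test data.
When they are near $m$, the test IPC is a rational function of $(\bar Z,\bar Z')$, and
\begin{equation}
 C_T=G(\bar Z),\qquad G(z)=\frac{\Tr[(z^{xy})^\top(z^{xx})^{-1}z^{xy}]}{z^{yy}}.
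\end{equation}
The true IPC is $C_0=G(m)$, the true readout is $w_0=J^{-1}\E[x_t\hat y_t^\top]$, and its residual is $e_t=\hat y_t-w_0^\top x_t$.

We make two assumptions.
\begin{itemize}
\item[(A1)] $(x_t,\hat y_t)=\Phi(\varepsilon_t,\varepsilon_{t-1},\dots)$ for a measurable $\Phi$ and an i.i.d.\ sequence $(\varepsilon_t)_{t\in\mathbb Z}$.
For some $M$, we have $\|x_t\|,\|\hat y_t\|\le M$, $J\succeq M^{-1}I$ and $\mu_0\ge M^{-1}$.
\item[(A2)] For some $L$ and $\theta\in(0,1)$, we have $\|Z_t-\E[Z_t\mid\varepsilon_{t-k+1},\dots,\varepsilon_t]\|_2\le L\theta^k$ for all $k\ge1$.
\end{itemize}
By boundedness, it is enough to check (A2) for $(x_t,\hat y_t)$.
This is a form of geometric moment contraction~\cite{wushao}.
The $\varepsilon_t$ may be the inputs themselves or the innovations of a correlated input, and they may include internal noise.
No Markov property, mixing condition or smoothness is required.

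To remove the clipping, we use the following small-ball condition.
\begin{itemize}
\item[(A3)] There are $n_0\ge1$ and $L',\gamma>0$ such that, for every unit vector $v$ and every $s>0$, each of the events $|v^\top x_{n_0}|\le s$ and $\|\hat y_{n_0}\|\le s$ has probability at most $L's^\gamma$ conditionally on $(\varepsilon_t)_{t\le0}$.
\end{itemize}
Below, $A$ and $c$ are positive constants that may change from line to line.
They depend only on the dimensions, the constants in the assumptions, $\nu$, and the order $q$ of the moment considered.
In particular, they never depend on $T$ or on the order of the expansion.

\section{Evaluation of the IPC to all orders}
\subsection{Complete asymptotic expansion of the IPC}
We write $f(T)\simeq\sum_kf_kT^{-k}$ if
\begin{equation}
 |f_K|\le A^{K+1}K!,\qquad
 \Bigl|f(T)-\sum_{k<K}\frac{f_k}{T^k}\Bigr|\le\frac{A^{K+1}K!}{T^K}
 \qquad\text{for all $K\ge0$ and all $T$}.
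 \label{eq:gevrey}
\end{equation}
For $K=\lfloor T/(eA)\rfloor$, the remainder is at most $Ae^{-K}$, which is exponentially small in $T$.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $X_T$ be the training IPC or the clipped test IPC.
For every integer $q\ge1$, $\E[X_T^q]$ has an expansion satisfying Eq.~\eqref{eq:gevrey}.
Moreover,
\begin{equation}
 \E[X_T]\simeq C_0+\sum_{k\ge1}\frac{a_k}{T^k},\qquad \V[X_T]\simeq\sum_{k\ge1}\frac{v_k}{T^k}.
\end{equation}
If (A3) also holds, the unclipped test IPC has the same expansions as the clipped one for all $T\ge T_0$, where $T_0$ depends on $q$ but not on $K$.
\end{theorem}

The coefficients are given in Eq.~\eqref{eq:coef} below.
We start from the joint generating function of the training and the test data.

\begin{lemma}\label{lem:mgf}
Assume (A1) and (A2).
There are $r>0$ and functions $\Lambda(\zeta)$, $\beta(\zeta,\zeta')$, holomorphic and bounded by $A$ for $|\zeta|,|\zeta'|\le r$, such that on this complex polydisc
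\begin{equation}
 \Bigl|\E\,e^{T\zeta\cdot(\bar Z-m)+T'\zeta'\cdot(\bar Z'-m)}-e^{T\Lambda(\zeta)+T'\Lambda(\zeta')+\beta(\zeta,\zeta')}\Bigr|\le Ae^{-cT}.
 \label{eq:mgf}
\end{equation}
Both functions vanish at the origin together with their first derivatives.
\end{lemma}

Formulas of this type are usually derived from a spectral gap of a transfer operator~\cite{hh,fl}.
The Appendix derives Eq.~\eqref{eq:mgf} directly from the mean-square condition (A2).

Put $\Delta=(\bar Z-m,\bar Z'-m)$.
For $\omega=(\zeta,\zeta')$, define $\Lambda_\nu(\omega)=\Lambda(\zeta)+\nu\Lambda(\zeta'/\nu)$, $\beta_\nu(\omega)=\beta(\zeta,\zeta'/\nu)$ and
\begin{equation}
 H(\omega,h)=\exp\Bigl(\frac{\Lambda_\nu(h\omega)}{h}+\beta_\nu(h\omega)\Bigr),\qquad
 P_\alpha(h)=\partial_\omega^\alpha H(0,h),
\end{equation}
where $\alpha$ is a multi-index, whose total order is written $|\alpha|$.
After decreasing $r$, Eq.~\eqref{eq:mgf} reads
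\begin{equation}
 \E\,e^{T\omega\cdot\Delta}=H(T\omega,1/T)+O(e^{-cT}),\qquad|\omega|\le r.
 \label{eq:H}
\end{equation}

\begin{lemma}\label{lem:mom}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] $\Prob(|\Delta|\ge s)\le Ae^{-cTs^2}$ for $s>0$, and $\E|\Delta|^{2K}\le A^{K+1}K!\,T^{-K}$ for $K\ge0$.
\item[(b)] Let $j=|\alpha|\ge1$.
Then $P_\alpha(h)=\sum_{j/2\le k\le j}P_{\alpha,k}h^k$ with $|P_{\alpha,k}|\le A^jj^k$.
If $j\le T$, then $|\E[\Delta^\alpha]-P_\alpha(1/T)|\le A^je^{-cT}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For real $|\omega|\le r$, Eq.~\eqref{eq:H} gives $\E e^{T\omega\cdot\Delta}\le Ae^{AT|\omega|^2}$.
Since $\Delta$ is bounded, only bounded $s$ matter.
Markov's inequality, with $\omega$ along a coordinate axis and $|\omega|$ a small multiple of $s$, gives the tail bound.
Integrating it gives the moment bound.

(b) The exponent of $H$ consists of monomials of degree $i\ge2$ in $\omega$, multiplied by $h^{i-1}$ or $h^i$.
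Since $i-1\ge i/2$, only powers $j/2\le k\le j$ occur in $P_\alpha$.
For $|h|=1/j$ and $|\omega|\le rj$, we have $|H|\le e^{Aj}$.
Cauchy's estimate and $\alpha!\le j^j$ give $|P_{\alpha,k}|\le\alpha!\,e^{Aj}(rj)^{-j}j^k\le A^jj^k$.
Finally, apply $T^{-j}\partial^\alpha_\omega$ to Eq.~\eqref{eq:H} at $\omega=0$.
By Cauchy's estimate, the error is at most $A\,\alpha!\,(rT)^{-j}e^{-cT}$, and $\alpha!\le T^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First, we treat the moments.
By (A1) and $C_0>-1$, there are $r_0>0$ and a function $g$, holomorphic and bounded on the polydisc of radius $2r_0$, such that $X_T^q=g(\Delta)$ and the clipping is inactive whenever $|\Delta|\le r_0$.
The Taylor coefficients of $g$ satisfy $|g_\alpha|\le A(2r_0)^{-|\alpha|}$.
For $K\ge1$, we have
\begin{equation}
 \Bigl|X_T^q-\sum_{|\alpha|<2K}g_\alpha\Delta^\alpha\Bigr|\le A\Bigl(\frac{|\Delta|}{r_0}\Bigr)^{2K}.
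 \label{eq:taylor}
\end{equation}
For $|\Delta|\le r_0$, this follows by summing the tail of the series.
For $|\Delta|>r_0$, it follows by bounding each term on the left and using $|X_T|\le1$.

Define $f_0=g(0)=C_0^q$ and $f_k=\sum_{k\le|\alpha|\le2k}g_\alpha P_{\alpha,k}$.
There are at most $A^k$ terms in this sum, and $k^k\le e^kk!$.
Lemma~\ref{lem:mom}(b) therefore gives $|f_k|\le A^{k+1}k!$.

Suppose that $2K\le T$.
Take expectations in Eq.~\eqref{eq:taylor} and replace $\E[\Delta^\alpha]$ by $P_\alpha(1/T)$.
The powers $T^{-k}$ with $k<K$ add up to exactly $\sum_{k<K}f_kT^{-k}$.
Three errors remain.
\begin{itemize}
\item The right side of Eq.~\eqref{eq:taylor} contributes at most $A^{K+1}K!\,T^{-K}$, by Lemma~\ref{lem:mom}(a).
\item The replacement contributes at most $A^Ke^{-cT}$, and $e^{-cT}\le K!\,(cT)^{-K}$.
\item The powers with $K\le k\le|\alpha|<2K$ contribute at most $A^K(2K/T)^K$, because $(|\alpha|/T)^k\le(2K/T)^K$.
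\end{itemize}
This proves Eq.~\eqref{eq:gevrey} for $2K\le T$.
If $2K>T$, then $\E[X_T^q]$ and each $f_kT^{-k}$ with $k<K$ are bounded in absolute value by $A^K(2K/T)^K$, so Eq.~\eqref{eq:gevrey} holds again.

Next, we treat the variance.
If $R_K$ denotes the remainder of $f$ after $K$ terms, the remainder of $f^2$ is $fR_K+\sum_{k<K}f_kT^{-k}R_{K-k}$.
Since $k!(K-k)!\le K!$, Eq.~\eqref{eq:gevrey} passes from $\E[X_T]$ to its square, and hence to $\V[X_T]$.
The constant terms cancel.

Finally, assume (A3).
Let $\lambda$ be the least eigenvalue of $\sum_{i=1}^jx_{in_0}x_{in_0}^\top$, and let $\lambda'=\sum_{i=1}^j\|\hat y_{T+in_0}\|^2$.
For $s\le1$, take an $s$-net of the unit sphere with at most $(3/s)^d$ points.
If $\lambda\le s^2$, some $v$ in the net satisfies $|v^\top x_{in_0}|\le(1+M)s$ for all $i\le j$.
Successive conditioning gives
\begin{equation}
 \Prob(\lambda\le s^2)\le(3/s)^d\bigl(L'(1+M)^\gamma s^\gamma\bigr)^j,\qquad
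 \Prob(\lambda'\le s^2)\le(L's^\gamma)^j.
\end{equation}
Fix $j$ so large that $1/\lambda$ and $1/\lambda'$ have finite moments of order $4q$.
For $T,T'\ge jn_0$, we have
\begin{equation}
 \lambda\|w_T\|^2\le\sum_{t=1}^T\|w_T^\top x_t\|^2\le TM^2,\qquad
 0\le1-C'_{T,T'}\le\frac{2M^2T'(1+\|w_T\|^2)}{\lambda'}.
\end{equation}
Thus $\E|C'_{T,T'}|^{2q}\le AT^{4q}$.
The clipping acts only on $\{|\Delta|>r_0\}$, which has probability at most $Ae^{-cT}$.
By the Cauchy--Schwarz inequality, it changes the $q$th moment by $O(e^{-cT})$, which Eq.~\eqref{eq:gevrey} absorbs.
\end{proof}

The proof gives all coefficients through the identity of formal series
\begin{equation}
 \sum_{k\ge0}f_kh^k=\bigl[H(\partial,h)\,g\bigr](0).
 \label{eq:coef}
\end{equation}
Let $\Lambda^{[j]}$ and $\beta^{[j]}$ be the homogeneous parts of degree $j$ of $\Lambda_\nu$ and $\beta_\nu$.
By Eq.~\eqref{eq:H}, the $j$th cumulant of $T\omega\cdot\Delta$ is $j!\,(T\Lambda^{[j]}(\omega)+\beta^{[j]}(\omega))+o(1)$, which identifies them.
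For $q=1$, the first two coefficients are
\begin{equation}
 a_1=\Lambda^{[2]}(\partial)g(0),\qquad
 a_2=\Bigl(\tfrac12(\Lambda^{[2]})^2+\Lambda^{[3]}+\beta^{[2]}\Bigr)(\partial)g(0).
\end{equation}

We now recover the formulas of Ref.~\cite{saito}.
Put $l_0=\E\|e_t\|^2$.
Let $\delta_l$, $\delta_\mu$ and $\xi$ be the training averages of $\|e_t\|^2-l_0$, $\|\hat y_t\|^2-\mu_0$ and $J^{-1/2}x_te_t^\top$, and use primes for the test averages.
Near $\Delta=0$, up to $O(|\Delta|^3)$,
\begin{equation}
 C_T=1-\frac{l_0+\delta_l-\|\xi\|^2}{\mu_0+\delta_\mu},\qquad
 C'_{T,T'}=1-\frac{l_0+\delta_l'+\|\xi\|^2-2\Tr(\xi^\top\xi')}{\mu_0+\delta_\mu'}.
\end{equation}
The linear parts are the time averages of $\psi_t$, where
\begin{equation}
 \psi_t=\frac{(1-C_0)\|\hat y_t\|^2-\|e_t\|^2}{\mu_0},\qquad
 \sigma^2=\lim_{T\to\infty}\frac1T\V\Bigl[\sum_{t=1}^T\psi_t\Bigr].
\end{equation}
Put $a_*=\lim T\,\E[\delta_l\delta_\mu/\mu_0^2-l_0\delta_\mu^2/\mu_0^3]$ and $b_*=\lim T\,\E\|\xi\|^2/\mu_0$.
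Since $\Lambda_\nu$ has no mixed terms, $(a_1,v_1)$ equals $(a_*+b_*,\sigma^2)$ for the training IPC and $(a_*/\nu-b_*,\sigma^2/\nu)$ for the test IPC.
These are the coefficients in Ref.~\cite{saito}.
Already the case $K=2$ of Theorem~\ref{thm:main} improves the remainders there to $O(T^{-2})$.

In particular, the variance is of exact order $1/T$ if $\sigma^2>0$, and it is $O(T^{-2})$ if $\sigma^2=0$.
No intermediate decay occurs.
If $C_0=0$, then $w_0=0$ and $\psi_t=0$, so that $\sigma^2=0$.
The converse is decided in Section 4.

\subsection{Estimation of the true IPC from a single run}
For $1\le k\le N/2$ and $0\le j\le k$, define data lengths and weights by
\begin{equation}
 n_{k,j}=N-j\Bigl\lfloor\frac N{2k}\Bigr\rfloor\in[N/2,N],\qquad
 \lambda_{k,j}=\prod_{i\ne j}\frac{n_{k,j}}{n_{k,j}-n_{k,i}}.
\end{equation}
These are the weights of Richardson extrapolation: $\sum_j\lambda_{k,j}P(1/n_{k,j})=P(0)$ for every polynomial $P$ of degree at most $k$.
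The spacing of the lengths is at least $N/(4k)$, so
\begin{equation}
 \sum_j|\lambda_{k,j}|\le(4k)^k\sum_j\frac1{j!\,(k-j)!}\le(8e)^k\le22^k.
 \label{eq:weights}
\end{equation}
By Theorem~\ref{thm:main}, $\sum_j\lambda_{k,j}\E[C_{n_{k,j}}]$ differs from $C_0$ by at most $(Ak/N)^{k+1}$.
This extends the two-term fit of Ref.~\cite{saito} to every order, but the large weights also amplify the sampling noise.

We avoid the amplification by applying the $k$th rule only to the $k$th Taylor term of $G$, which is small.
Expansion around a pilot estimate, followed by cross-fitting, is used for independent data by Chang and Kuchibhotla~\cite{ck}; see also the references there.
They estimate the Taylor terms by U-statistics, which are in general biased for dependent data.
We use extrapolation in the data length instead.

Write $G(p+z)=\sum_kG_k(p;z)$, where $G_k$ is homogeneous of degree $k$ in $z$.
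For a time average $p$ of $Z_t$ with $p^{xx}\succ0$ and $p^{yy}>0$, put $S=(p^{xx})^{-1/2}$ and
\begin{equation}
 |z|_p=\max\Bigl\{\|Sz^{xx}S\|_{\rm op},\ \frac{\|Sz^{xy}\|}{\sqrt{p^{yy}}},\ \frac{|z^{yy}|}{p^{yy}}\Bigr\}.
\end{equation}
Since $\|Sp^{xy}\|^2/p^{yy}=G(p)\le1$, we have $|G(p+z)|\le(3/2)^2\cdot2\cdot2=9$ for complex $z$ with $|z|_p\le1/2$.
Cauchy's estimate gives
\begin{equation}
 |G_k(p;z)|\le9\,(2|z|_p)^k.
 \label{eq:Gk}
\end{equation}

Let $T=4N$ with $N\ge4$, and divide the run into four consecutive segments of length $N$.
Pair the first with the third and the second with the fourth.
For a given segment, let $\bar z_n$ be the average of its first $n$ values of $Z_t$, and let $p$ be the average over its partner.
Put
\begin{equation}
 Q_0=G(p),\qquad Q_1=G_1(p;\bar z_N-p),\qquad
 Q_k=\sum_{j=0}^k\lambda_{k,j}\,G_k(p;\bar z_{n_{k,j}}-p)\quad(k\ge2).
\end{equation}
If $p^{xx}\succ0$, $p^{yy}>0$ and $|\bar z_n-p|_p\le1/100$ for all $n\in[N/2,N]$, set $Q=\sum_{k\le N/2}Q_k$.
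Otherwise set $Q=0$.
The estimator $\hat C_T$ is the average of $Q$ over the four segments.
It uses none of the constants in (A1) and (A2).

\begin{theorem}\label{thm:est}
Under (A1) and (A2),
\begin{equation}
 |\E[\hat C_T]-C_0|\le Ae^{-cT},\qquad\|\hat C_T-C_T\|_2\le\frac AT.
\end{equation}
In particular, $\V[\hat C_T]=\sigma^2/T+O(T^{-3/2})$.
\end{theorem}

\begin{proof}
When the condition in the definition of $Q$ holds, Eqs.~\eqref{eq:weights} and~\eqref{eq:Gk} give $|Q_k|\le9\cdot2^{-k}$.
Thus $Q$ is bounded.
Choose $\delta>0$ so small that $G$ is holomorphic and bounded on $|z-m|\le8\delta$, and that $|z|_p$ is defined and at most $1/100$ whenever $|p-m|,|z|\le2\delta$.
Let $\mathcal E$ be the event that $p$ and all $\bar z_n$ with $N/2\le n\le N$ lie within $\delta$ of $m$.
The condition holds on $\mathcal E$, and $\Prob(\mathcal E^c)\le Ae^{-cN}$ by Lemma~\ref{lem:mom}(a).

First, we bound the bias.
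Let $\chi(p)\in[0,1]$ be a Lipschitz function equal to $1$ for $|p-m|\le\delta$ and to $0$ for $|p-m|\ge2\delta$.
For $1\le K\le N/2$, put $Q^\circ=\chi(p)\sum_{k\le K}Q_k$.
By Cauchy's estimate, $\chi(p)G_k(p;z-p)$ is bounded and Lipschitz, both with constant $A^{k+1}$, on the bounded set of possible averages $(p,z)$.
Separating $\mathcal E$ from its complement, we obtain
\begin{equation}
 |\E[Q]-\E[Q^\circ]|\le9\cdot2^{-K}+A^Ke^{-cN}.
\end{equation}

Recompute the later segment of the pair, replacing all $\varepsilon_t$ up to the end of the earlier segment by independent copies.
The recomputed segment has the same law and is independent of the earlier one.
By (A2), each of its $Z_t$ moves by at most $2L\theta^N$ in $L^2$.
Hence $\E[Q^\circ]$ changes by at most $A^K\theta^N$, and we may treat the two segments as independent.

Condition on $p$ with $\chi(p)>0$.
Then $G_k(p;\bar z_n-p)$ is a polynomial of degree at most $k$ in $\bar z_n-m$.
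Its constant term is $G_k(p;m-p)$, and its coefficients do not depend on $n$ and have absolute sum at most $A^{k+1}$.
By Lemma~\ref{lem:mom}(b), its mean is within $A^{k+1}e^{-cN}$ of a polynomial in $1/n$ of degree at most $k$ with the same constant term.
The extrapolation rule and Eq.~\eqref{eq:weights} give
\begin{equation}
 |\E[Q_k\mid p]-G_k(p;m-p)|\le A^{k+1}e^{-cN}.
\end{equation}
For $k=0,1$, the left side is exactly zero.
The function $s\mapsto G(p+s(m-p))$ is holomorphic and bounded for $|s|\le2$, so $\sum_{k\le K}G_k(p;m-p)=C_0+O(2^{-K})$.
Also, $\E[\chi(p)]=1-O(e^{-cN})$.
Altogether,
\begin{equation}
 |\E[Q]-C_0|\le A2^{-K}+A^Ke^{-cN}.
\end{equation}
Taking $K$ to be the integer part of a small multiple of $N$ proves the first claim.
Bounded values of $N$ are covered by increasing $A$.

Next, we bound the fluctuation.
On $\mathcal E$ and for $k\ge2$, Eq.~\eqref{eq:Gk} gives $|Q_k|\le A\,50^{-k}\sum_j|\lambda_{k,j}|\,|\bar z_{n_{k,j}}-p|^2$.
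Hence $\|Q_k1_{\mathcal E}\|_2\le A2^{-k}/N$ by Lemma~\ref{lem:mom}(a).
On the same event,
\begin{equation}
 Q_0+Q_1=C_0+\nabla G(m)\cdot(\bar z_N-m)+O(|p-m|^2+|\bar z_N-m|^2).
\end{equation}
The event $\mathcal E^c$ contributes an exponentially small amount.
Averaging over the four segments shows that $\hat C_T$ is within $A/T$ of $C_0+\nabla G(m)\cdot(\bar Z-m)$ in $L^2$.
The same is true of $C_T$, by Eq.~\eqref{eq:taylor} with $K=1$.
\end{proof}

\subsection{Remarks on the assumptions}
First, summable correlations do not suffice for a second term.
Let $x_t=1$ and $\hat y_t={\rm sign}(u_t)$, where $u_t$ is a centered stationary Gaussian process with correlations $(1+|t|)^{-1-\kappa}$ and $0<\kappa<1$.
The target has covariances $\gamma_t=\frac2\pi\arcsin\bigl((1+|t|)^{-1-\kappa}\bigr)$, and $C_T$ is the square of its time average.
Hence
\begin{equation}
 \E[C_T]=\frac1T\sum_{t\in\mathbb Z}\gamma_t-\frac1{T^2}\sum_{t\in\mathbb Z}\min(|t|,T)\,\gamma_t,
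\end{equation}
and the last term is of exact order $T^{-1-\kappa}$.

Secondly, less is needed if only a remainder $O(T^{-K})$ for each fixed $K$ is wanted.
For the training and the clipped test IPC, it suffices that $Z_t$ has moments of all orders, in place of boundedness, and that the error in (A2) decays faster than every power of $k$.
The argument is classical.
Decouple a joint cumulant of $Z_{t_1},\dots,Z_{t_j}$ at the largest gap between the times.
By H\"older's inequality, it decays faster than every power of their diameter.
After summation, each cumulant of $T\Delta$ is affine in $T$ up to an error smaller than every power of $1/T$.
Up to such an error, $\E[\Delta^\alpha]$ is then a polynomial in $1/T$ with powers between $|\alpha|/2$ and $|\alpha|$, and Eq.~\eqref{eq:taylor} finishes the proof.

Thirdly, our constants depend on the reservoir size and on the least eigenvalue of $J$, and we have not optimized them.
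The threshold $1/100$ is also conservative.
We make no claim about the performance of $\hat C_T$ on short data.

\section{Examples}
We begin with solvable models, which show that Theorems~\ref{thm:main} and~\ref{thm:est} are sharp and that the variance criterion can fail.
We then prove the criterion for contracting ESNs on the two benchmark families considered in Ref.~\cite{saito}.

\subsection{Simple models}
Let $u_t\in\{0,1\}$ be i.i.d.\ with mean $\rho\in[1/4,3/4]$, and put $x_t=1-u_t$ and $\hat y_t=\sqrt{1+u_t}$.
Assumptions (A1) and (A2) hold uniformly in $\rho$.
With $\bar u$ the average input,
\begin{equation}
 C_T=\frac{1-\bar u}{1+\bar u},\qquad C_0=\frac{1-\rho}{1+\rho}.
\end{equation}

\begin{proposition}\label{prop:sharp}
In this model, the following statements hold.
\begin{itemize}
\item[(a)] For $\rho=1/2$, there is $c>0$ such that $|a_k|\ge c^kk!$ for infinitely many $k$.
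Hence the series for $\E[C_T]$ diverges, and $K!$ in Eq.~\eqref{eq:gevrey} cannot be replaced by $(K!)^\kappa$ with $\kappa<1$.
\item[(b)] Every estimator based on $T$ observations has absolute bias at least $12^{-T-1}$ for some $\rho\in[1/4,3/4]$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Define $s(v)$ by $e^{-v}=(e^{-s}+e^{-2s})/2$.
Then
\begin{equation}
 \E\Bigl[\frac1{1+\bar u}\Bigr]=T\int_0^\infty\Bigl(\frac{e^{-s}+e^{-2s}}2\Bigr)^Tds=T\int_0^\infty e^{-Tv}s'(v)\,dv.
\end{equation}
The function $s'$ is bounded on $[0,\infty)$ and analytic at $0$.
Watson's lemma gives $a_k=2s^{(k+1)}(0)$ for $k\ge1$.
If $(|a_k|/k!)^{1/k}\to0$, then $s$ extends to an entire function satisfying $(2e^{-s(v)}+1)^2=1+8e^{-v}$.
This is impossible, because the right side has simple zeros.
The last assertion follows because $T^K$ times the remainder tends to $a_K$.

(b) We use the standard link between binomial bias and polynomial approximation; see, e.g., Ref.~\cite{jh}.
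The mean of an estimator is a polynomial $P(\rho)$ of degree at most $T$.
If its largest absolute bias is $b$, the polynomial $1-\rho-(1+\rho)P(\rho)$ is bounded by $2b$ on $[1/4,3/4]$ and equals $2$ at $\rho=-1$.
By Chebyshev's extremal theorem, a polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^n$ at real $|x|\ge1$.
With $x=4\rho-2$, this gives $2\le2b\cdot12^{T+1}$.
\end{proof}

Next, we show that the test IPC needs the clipping or a condition such as (A3).
Let $u_t$ be i.i.d.\ uniform on $(0,1)$, and put $x_t=1$ and $\hat y_t=e^{-1/u_t}$.
The data are bounded and independent, so (A1), (A2) and the central limit theorems assumed in Ref.~\cite{saito} all hold.
Condition on $w_T>0$, and take $s$ so small that $e^{-1/s}\le w_T/2$.
With probability $s^{T'}$, all test inputs are below $s$, and then $1-C'_{T,T'}\ge w_T^2e^{2/s}/4$.
Letting $s\to0$, we find that $\E[C'_{T,T'}]=-\infty$ for all $T$ and $T'$.

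Finally, we turn to the variance criterion.

\begin{theorem}\label{thm:linear}
Let $x_t=Wx_{t-1}+bu_t$, where $W$ has spectral radius less than $1$, the scalar inputs $u_t$ are i.i.d., bounded and centered, and $J\succ0$.
For the target $\hat y_t=u_t$,
\begin{equation}
 C_0=1-(\det W)^2,\qquad\sigma^2=0.
\end{equation}
Thus the training IPC and the clipped test IPC have variance $O(T^{-2})$.
\end{theorem}

\begin{proof}
Assumptions (A1) and (A2) hold with $\varepsilon_t=u_t$.
After rescaling the input and changing the basis of the state, we may assume $\E[u_t^2]=1$ and $J=I$.
Then $WW^\top+bb^\top=I$.
As in the standard lossless realization of a linear system, complete $(W\ \,b)$ to an orthogonal matrix and define $\tilde u_t$ by
\begin{equation}
 \begin{pmatrix}x_t\\ \tilde u_t\end{pmatrix}=\begin{pmatrix}W&b\\ v^\top&s\end{pmatrix}\begin{pmatrix}x_{t-1}\\ u_t\end{pmatrix}.
\end{equation}
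Orthogonality gives $u_t=b^\top x_t+s\tilde u_t$ and $\|x_t\|^2+\tilde u_t^2=\|x_{t-1}\|^2+u_t^2$.
It also shows that $(x_t,\tilde u_t)$ has identity covariance.
Hence $e_t=s\tilde u_t$ and $1-C_0=s^2=1-\|b\|^2=\det(I-bb^\top)=(\det W)^2$.
Moreover,
\begin{equation}
 \psi_t=s^2(u_t^2-\tilde u_t^2)=s^2(\|x_t\|^2-\|x_{t-1}\|^2).
\end{equation}
The partial sums of $\psi_t$ are bounded, so $\sigma^2=0$.
\end{proof}

Appending a constant component to $x_t$ changes neither $e_t$ nor the conclusion.
A single node already realizes every $C_0\in(0,1)$.
For instance, the reservoir $x_t=\sum_{s\ge0}2^{-s}u_{t-s}$ of Ref.~\cite{saito}, with target $u_t$, has $C_0=3/4$ and variance $O(T^{-2})$.
Since $C_0$ can also be arbitrarily small, a small estimated IPC together with fast decay of the variance does not imply $C_0=0$.

\subsection{Legendre polynomials}
Let $u_t$ be i.i.d.\ uniform on a compact interval $\mathcal I$ of positive length, and consider the contracting ESN
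\begin{equation}
 h_t=\tanh(Wh_{t-1}+bu_t+b_0),\qquad x_t=(h_t^\top,1)^\top,\qquad\|W\|_{\rm op}<1,\qquad J\succ0.
 \label{eq:esn}
\end{equation}
The norm condition is stronger than the condition on the spectral radius used in the simulations of Ref.~\cite{saito}.

\begin{theorem}\label{thm:poly}
In the system~\eqref{eq:esn}, let the scalar target be a nonconstant polynomial in finitely many of $u_t,u_{t-1},\dots$, for example a product of Legendre polynomials.
Then (A1)--(A3) hold.
Moreover, $\sigma^2=0$ if and only if $C_0=0$.
\end{theorem}

\begin{proof}
Contraction gives (A1) and (A2).
For (A3), write $x_n=X(h_0,u)$ with $u=(u_1,\dots,u_n)$ and $h_0\in[-1,1]^{d-1}$.
The map $X$ is real analytic, and changing $h_0$ moves it by at most $2\sqrt d\,\|W\|_{\rm op}^n$.
If $v^\top X(h_0,\cdot)$ vanished identically for some unit $v$ and some $h_0$, we would have $v^\top Jv\le4d\|W\|_{\rm op}^{2n}$.
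Fix $n$ large enough to exclude this and to exceed the delays in the target.
At each point of the compact set of triples $(v,h_0,u)$, some directional derivative of $v^\top X$ in $u$, of order $k\ge0$, is then nonzero.
It stays bounded away from zero in a neighborhood.
If $k=0$, small values do not occur there.
If $k\ge1$, we use the sublevel estimate~\cite{ccw}: when $|f^{(k)}|\ge1$ on an interval, the set $\{|f|\le s\}$ in that interval has length at most a constant, depending only on $k$, times $s^{1/k}$.
Fubini's theorem and a finite covering give (A3) for the state.
The same argument applies to the target.

It remains to show that $\sigma^2=0$ implies $C_0=0$.
We use the martingale decomposition of Gordin~\cite{gordin} and the periodic-orbit obstruction familiar from Liv\v{s}ic's theory~\cite{livsic}.
The variable $\psi_t$ is a centered continuous function of the input history in $\mathcal I^{\mathbb N}$.
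Its dependence on inputs more than $k$ steps old is uniformly exponentially small in $k$.
Therefore
\begin{equation}
 \varphi_t=\sum_{k\ge1}\E[\psi_{t+k}\mid u_t,u_{t-1},\dots]
\end{equation}
converges uniformly to a continuous function of the history.
The variables $\tilde\psi_t=\psi_t+\varphi_t-\varphi_{t-1}$ are martingale differences, so $\sigma^2=\E[\tilde\psi_t^2]$.
If $\sigma^2=0$, then $\tilde\psi_t$ vanishes for every history, by continuity and full support.
Summing over a period and writing $y_t=w_0^\top x_t$, we obtain
\begin{equation}
 \sum_{t=1}^n\bigl[(1-C_0)\hat y_t^2-(\hat y_t-y_t)^2\bigr]=0
 \label{eq:periodic}
\end{equation}
for every $n\ge1$ and every $n$-periodic input with values in $\mathcal I$.

For any $(u_1,\dots,u_n)\in\R^n$, the periodic state of the ESN is the unique fixed point of an analytic contraction.
By the implicit function theorem, it is real analytic on all of $\R^n$.
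Hence Eq.~\eqref{eq:periodic} extends from $\mathcal I^n$ to $\R^n$, where it reads
\begin{equation}
 C_0\sum_{t=1}^n\hat y_t^2=\sum_{t=1}^n(2\hat y_ty_t-y_t^2).
\end{equation}
The outputs $y_t$ remain bounded because $\tanh$ is bounded.
If $n$ exceeds the delays in the target, $\sum_t\hat y_t^2$ is unbounded on $\R^n$.
The right side grows at most like its square root, so $C_0=0$.
\end{proof}

\subsection{NARMA10}
We use the parameters of Ref.~\cite{saito}, namely $\mathcal I=[0,0.2]$ and
\begin{equation}
 \hat y_t=0.3\,\hat y_{t-1}+0.05\,\hat y_{t-1}\sum_{i=1}^{10}\hat y_{t-i}+1.5\,u_tu_{t-9}+0.1.
\end{equation}
If the previous ten values lie in $[0,0.3]$, the new value lies in $[0.1,0.295]$.
On this cube, the right side is Lipschitz with constant $0.6$ in the maximum norm.
Hence there is a unique solution on $\mathbb Z$ with values in $[0.1,0.3]$.
It is continuous in the input history, and its memory fades uniformly at an exponential rate.
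We take this solution as the target.

\begin{theorem}\label{thm:narma}
For the system~\eqref{eq:esn} with this target, (A1)--(A3) hold.
Moreover, $\sigma^2=0$ if and only if $C_0=0$.
\end{theorem}

\begin{proof}
The assumptions follow as in Theorem~\ref{thm:poly}, with $\hat y_t\ge0.1$ giving the target part of (A3).
Suppose that $\sigma^2=0$.
The derivation of Eq.~\eqref{eq:periodic} applies without change.
For the constant input $u$, the target is $\hat y(u)=0.7-\sqrt{0.29-3u^2}>0$, and the output $y(u)$ is real analytic on $\R$.
Eq.~\eqref{eq:periodic} with $n=1$ and continuity give $y(u)=\kappa\hat y(u)$ on $\mathcal I$, where $\kappa$ is one of $1\pm\sqrt{1-C_0}$.
If $C_0>0$, then $\kappa\ne0$ and
\begin{equation}
 \bigl(0.7-y(u)/\kappa\bigr)^2=0.29-3u^2.
\end{equation}
By analyticity, this holds for every real $u$, which is impossible at $u=1$.
\end{proof}

\section{Summary}
We studied bounded, nondegenerate RC systems of fixed size whose memory fades exponentially in mean square.
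For them, the first-order formulas of Ref.~\cite{saito} are the beginning of complete expansions of all moments of the training and the test IPC, provided that the latter is clipped or (A3) holds.
The remainders grow at most factorially with the order, and this growth is attained.
The true IPC can be estimated from a single run with exponentially small bias and unchanged leading variance, and no estimator has superexponentially small bias uniformly over the class.

The decay of the variance does not identify zero IPC in general, as linear reservoirs show.
It does so for contracting tanh ESNs with i.i.d.\ uniform input on polynomial and NARMA10 tasks.
We have not determined the best constant in the exponent, and the case in which the number of nodes grows with $T$ is outside our results.

\appendix
\section{Generating function of the training and the test data}
We prove Lemma~\ref{lem:mgf} by deriving a renewal equation with exponentially small coefficients.
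The approach is a one-dimensional cluster expansion, related to Heinrich's recursion for $m$-dependent variables~\cite{heinrich}.
Here the block lengths vary, which accommodates infinite memory.

First, we decompose the product over a block.
Let $\zeta_t\in\mathbb C^D$ with $|\zeta_t|\le\eta\le1$, and put
\begin{equation}
 f_t=e^{\zeta_t\cdot(Z_t-m)},\qquad\phi_n=\E[f_1\cdots f_n],\qquad\phi_0=1.
\end{equation}
Let $\E_s$ denote conditional expectation given $(\varepsilon_t)_{t\ge s}$.
For an interval $B$ of integers with least element $b\ge1$, put $F_B=\prod_{t\in B}f_t$.
For $t\in B$ and $k\ge1$, (A2) gives $\|Z_t-\E_{b-k+1}Z_t\|_2\le L\theta^{t-b+k}$.
Replace each $Z_t$ in $F_B$ by this conditional expectation and sum the errors.
Since conditional expectation is the best $L^2$ approximation, we obtain
\begin{equation}
 |F_B|\le e^{\delta|B|},\qquad\|F_B-\E_{b-k+1}F_B\|_2\le\delta\,e^{\delta|B|}\theta^k,\qquad\delta=A\eta.
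 \label{eq:block}
\end{equation}
Write
\begin{equation}
 F_B=F_{B,0}+\sum_{k=1}^{b-1}F_{B,k}+F_{B,*},
 \label{eq:split}
\end{equation}
where $F_{B,0}=\E_bF_B$, $F_{B,k}=\E_{b-k}F_B-\E_{b-k+1}F_B$ and $F_{B,*}=F_B-\E_1F_B$.
By Eq.~\eqref{eq:block}, their $L^2$ norms are at most $e^{\delta|B|}$, $\delta e^{\delta|B|}\theta^k$ and $\delta e^{\delta|B|}\theta^b$, respectively.

Next, we expand $f_1\cdots f_n$ from the right.
Start with $B_0=\{n\}$ and apply Eq.~\eqref{eq:split}.
In a term that contains $F_{B_i,k}$ with $k\ge1$, let $B_{i+1}$ consist of the $k$ integers immediately to the left of $B_i$, and apply Eq.~\eqref{eq:split} to $F_{B_{i+1}}$.
Stop when a factor $F_{B_j,0}$ or $F_{B_j,*}$ is chosen, leaving the $f_t$ to the left of $B_j$ unexpanded.

For $i<j$, the $i$th chosen factor depends only on the $\varepsilon_t$ with $t\in B_i\cup B_{i+1}$.
The last one depends only on those with $t\le\max B_j$.
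Thus the chosen factors with even index are mutually independent, and so are those with odd index.
By the Cauchy--Schwarz inequality, the $L^1$ norm of their product is at most the product of their $L^2$ norms.

Suppose that a term stops with $F_{B_j,0}$ and that its blocks have total length $\ell$.
Its chosen factors depend only on $\varepsilon_{n-\ell+1},\dots,\varepsilon_n$, so they are independent of $f_1\cdots f_{n-\ell}$.
Let $\pi_{n,\ell}$ be the sum, over all such terms, of the expected product of the chosen factors.
Let $\rho_n$ be the total expectation of the terms that stop with $F_{B_j,*}$.
Then
\begin{equation}
 \phi_n=\sum_{\ell=1}^n\pi_{n,\ell}\,\phi_{n-\ell}+\rho_n.
 \label{eq:renewal}
\end{equation}
By stationarity, $\pi_{n,\ell}$ is a holomorphic function of $(\zeta_{n-\ell+1},\dots,\zeta_n)$ that does not otherwise depend on $n$.
We have $\pi_{n,1}=\E[f_n]=1+O(\eta)$.

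For $\ell\ge2$, the terms of $\pi_{n,\ell}$ correspond to the compositions $(|B_1|,\dots,|B_j|)$ of $\ell-1$.
The terms of $\rho_n$ correspond to the compositions $(|B_1|,\dots,|B_j|,\min B_j)$ of $n$, and we bound each of their unexpanded factors by $e^\delta$.
In both cases, a part of size $k$ carries the weight $\delta\theta^k$.
Summation over the compositions gives
\begin{equation}
 |\pi_{n,\ell}|\le e^{\delta\ell}\theta^{\ell-1}\delta(1+\delta)^{\ell-2},\qquad
 |\rho_n|\le e^{\delta n}\theta^n\delta(1+\delta)^{n-1}.
\end{equation}
Put $R=\theta^{-1/3}>1$, and take $\eta$ so small that $e^\delta(1+\delta)\le R$.
Then
\begin{equation}
 |\pi_{n,\ell}|\le A\eta R^{-2\ell}\quad(\ell\ge2),\qquad|\rho_n|\le A\eta R^{-2n}.
 \label{eq:decay}
\end{equation}

Now we solve Eq.~\eqref{eq:renewal} for constant $\zeta_t=\zeta$.
In this case $\pi_{n,\ell}=\pi_\ell(\zeta)$, and we put $\Pi_\zeta(s)=\sum_{\ell\ge1}\pi_\ell(\zeta)s^\ell$.
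On $|s|\le R$, Eq.~\eqref{eq:decay} gives $\Pi_\zeta(s)=s+O(\eta)$ and $\Pi_\zeta'(s)=1+O(\eta)$.
For small $\eta$, the function $1-\Pi_\zeta$ is bounded away from zero on $|s|=R$.
By Rouch\'e's theorem, it has exactly one zero inside.
This zero is simple, holomorphic in $\zeta$ and equal to $1+O(\eta)$.
We denote it by $e^{-\Lambda(\zeta)}$, with $\Lambda=O(\eta)$, and may assume $|\Lambda|\le\log R$.
For any $\Psi$ holomorphic in a neighborhood of $|s|\le R$, the residue theorem gives the coefficient of $s^n$ as
\begin{equation}
 [s^n]\frac{\Psi(s)}{1-\Pi_\zeta(s)}=\kappa(\zeta)\,\Psi(e^{-\Lambda(\zeta)})\,e^{n\Lambda(\zeta)}+O\Bigl(R^{-n}\max_{|s|=R}|\Psi(s)|\Bigr),
 \label{eq:residue}
\end{equation}
where $\kappa(\zeta)=e^{\Lambda(\zeta)}/\Pi_\zeta'(e^{-\Lambda(\zeta)})=1+O(\eta)$.
By Eq.~\eqref{eq:renewal}, $\sum_n\phi_ns^n$ has this form with $\Psi=1+\sum_{n\ge1}\rho_ns^n$.
Hence
\begin{equation}
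 \phi_n=\tau(\zeta)e^{n\Lambda(\zeta)}+O(R^{-n}),
 \label{eq:one}
\end{equation}
with a holomorphic $\tau=1+O(\eta)$.

Finally, let $\zeta_t=\zeta$ for $t\le T$ and $\zeta_t=\zeta'$ for $t>T$.
Let $\pi^{(i,j)}$ be the renewal coefficient for $i$ arguments $\zeta$ followed by $j$ arguments $\zeta'$.
It does not depend on $T$.
By Eq.~\eqref{eq:renewal}, $\sum_{j\ge0}\phi_{T+j}s^j=\Psi(s)/(1-\Pi_{\zeta'}(s))$, where
\begin{equation}
 \Psi(s)=\phi_T+\sum_{j\ge1}s^j\Bigl(\rho_{T+j}+\sum_{i=1}^T\pi^{(i,j)}\phi_{T-i}\Bigr).
\end{equation}
Insert Eq.~\eqref{eq:one} and extend the inner sum to all $i\ge1$.
By Eq.~\eqref{eq:decay}, uniformly for $|s|\le R$,
\begin{equation}
 \Psi(s)=\tau(\zeta)e^{T\Lambda(\zeta)}\,\Theta(s)+O(R^{-T}),\qquad
 \Theta(s)=1+\sum_{i,j\ge1}\pi^{(i,j)}e^{-i\Lambda(\zeta)}s^j=1+O(\eta).
\end{equation}
Define $\beta(\zeta,\zeta')=\log[\kappa(\zeta')\tau(\zeta)\Theta(e^{-\Lambda(\zeta')})]$, which is holomorphic and $O(\eta)$.
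Eq.~\eqref{eq:residue} with $\zeta'$ and $n=T'$ gives
\begin{equation}
 \phi_{T+T'}=e^{T\Lambda(\zeta)+T'\Lambda(\zeta')+\beta(\zeta,\zeta')}+O\bigl(e^{A\eta(T+T')}(R^{-T}+R^{-T'})\bigr).
\end{equation}
Since $T'=\nu T$, the error is $O(e^{-cT})$ for small $\eta$.
This proves Eq.~\eqref{eq:mgf}.
The bounds $\Lambda,\beta=O(\eta)$ show that both functions vanish at the origin.
The gradient of $\phi_{T+T'}$ vanishes there because the $Z_t-m$ are centered.
Differentiating Eq.~\eqref{eq:mgf} by Cauchy's estimate and letting $T\to\infty$ gives first $\nabla\Lambda(0)=0$ and then $\nabla\beta(0,0)=0$.
\qed

\end{document}
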